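# Cross-talk between multiple spatial maps under arbitrary readout: a sharp loss of resolution at N/4 one-dimensional maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many spatial maps can be read, by any procedure, from the additive couplings of the Monasson–Rosay place-cell model. There are $N\to\infty$ cells and $L=\alpha N$ uniformly random maps in dimension $D=1$ or $2$, each coupling a cell to a fixed fraction $w\le1/8$ of the others. The couplings are known up to Gaussian noise of relative variance of order $N^{-b}$, with $0<b\le1/D$. For $D=1$ they may also be known exactly, which counts as $b=1$. We prove that a transition occurs at $\alpha=1/(4D)$, whatever $w$ and $b$. Below it the couplings hold $(Db+o(1))\log_2N$ bits per cell on each map, and above it only $o(\log N)$. Given the positions of a fraction $\kappa<1$ of the cells in one map, another cell can be located with relative error $N^{-b+o(1)}$ if $\alpha<\kappa/(4D)$. If $\alpha>1/(4D)$, no readout does better than $N^{-o(1)}$. No bound on computation time is imposed or claimed.

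## I. Introduction

A hippocampal place cell is active when the animal visits a particular region of its environment [1]. These regions are reassigned from one environment to the next, so a single set of recurrent synapses must hold many unrelated maps. In attractor models the maps add up in the couplings, and each acts as a noise on the others [2].

Monasson and Rosay [3] computed the effect of this cross-talk on binary neurons with the replica method. For their parameters, a localized clump of activity survives up to about $0.03$ maps per cell in one dimension and $0.008$ in two. Cross-talk also hinders the motion of the clump [4]. Later work increased the capacity by changing the synapses, either by optimizing them [5] or by using higher-order interactions [6]. These results do not say whether cross-talk destroys the maps held in the original couplings, or only hides them from one dynamics.

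Here we keep the couplings of [3] and allow any readout. The setting is given in Section II. In Section III we compute the information held by the couplings. In Section IV we show that the fine structure of the maps survives up to the load $1/(4D)$, and that beyond this load it is lost in all maps at once. The threshold is sharp for exact or noisy couplings in one dimension, and for noisy couplings in two, with noise in the range given in the abstract. For exact couplings in two dimensions we obtain only the bounds $1/8$ and $1/2$. Section V discusses earlier work and the limits of the results. Two probabilistic estimates are proved in the Appendices.

## II. The model

### A. Definition

Place field centers lie on the torus $\Omega=(\mathbb Z/m\mathbb Z)^D$, with $N=m^D$ sites and Euclidean distance $d$. Fix $0<w\le1/8$. Set $d_c=wN/2$ for $D=1$ and $d_c=\sqrt{wN/\pi}$ for $D=2$. Let $a(x,y)=1$ if $d(x,y)\le d_c$, and $a(x,y)=0$ otherwise.

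The maps $\pi^\ell:i\mapsto x_i^\ell$, for $\ell=1,\dots,L$, are independent uniform bijections from cells to sites, and $L/N\to\alpha>0$. We write $X$ for the array of all positions. For $i<j$ let

$$J_{ij}=\sum_{\ell=1}^La(x_i^\ell,x_j^\ell),\qquad Y_{ij}=J_{ij}+\sqrt v\,Z_{ij},\tag{1}$$

where the $Z_{ij}$ are independent standard Gaussians and both matrices are symmetric. The matrix $J/N$ is the synaptic matrix of [3]. Unless stated otherwise we assume

$$v=N^{1-b}\ \text{ with fixed }0<b\le1/D,\qquad\text{or}\qquad v=0\ \text{ and }D=b=1.\tag{2}$$

Logarithms are in base 2. Entropy, mutual information and relative entropy are denoted $H$, $I$ and $\mathrm{KL}$. Positive constants $c,C$ may change from line to line and depend only on $D,w,\alpha$ and the fractions $\kappa,\kappa'$ used below.

We need two geometric facts, valid for large $N$.

- **(G1)** For $t\ge1$, at most $CNt/m$ sites $z$ satisfy $|d(x,z)-d_c|\le t$.
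- **(G2)** Let $t=0$ or $t\ge1$, and let $d(x,x')\ge Ct$. At least $cN\,d(x,x')/m$ sites $z$ satisfy both $d(x,z)\le d_c-t$ and $d(x',z)>d_c+t$.

Both are immediate for $D=1$. For $D=2$ they follow by comparing counts with areas, except for (G2) with $t=0$ and $d(x,x')$ bounded. In that case each lattice line parallel to $x'-x$ that contains a site of the first disc contributes a site.

### B. Readouts

A readout is any function of $Y$, of a cue about map 1, and of independent randomness. This includes every neural dynamics run on these couplings from a cued initial state. The information that a readout adds to its cue is at most

$$I_L=I(\pi^1;Y).$$

Let $h_L=I(X;Y)$, viewed as a function of $L$ at fixed $N$ and $v$. Conditioning on one map amounts to subtracting it, and adding an independent map to $Y$ cannot increase the information on $\pi^1$. Hence

$$I_L=h_L-h_{L-1},\qquad I_{L+1}\le I_L.\tag{3}$$

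## III. Information in the multiple environment case

In this section $X$ and $Y$ are restricted to $n$ of the cells, with $n/N\to\kappa\in(0,1]$.

### A. Counting bounds

For $2^k\le m$, a *block of level $k$* is a set of sites on which $\lfloor2^kx/m\rfloor$ is constant, coordinate by coordinate. Blocks of successive levels are nested. We fix a representative site in each block, and write $X^{[k]}$ for the array of the level-$k$ blocks of all the $x_i^\ell$.

By (G1), moving all positions to their level-$k$ representatives alters each term of $J_{ij}$ with probability at most $C2^{-k}$. The resulting matrix $J^{[k]}$ therefore satisfies

$$\mathrm{Var}\big(J_{ij}-J^{[k]}_{ij}\big)\le CL2^{-k}.\tag{4}$$

Let $k_*=\lfloor b\log N\rfloor$. For $v>0$, the capacity of the Gaussian channel and (4) give $I(X;Y|X^{[k_*]})\le Cn^2$, while $H(X^{[k_*]})\le DnLk_*$. The same channel bound applied to $J$ itself gives at most $\frac12\log(1+L/v)$ bits per pair. Thus

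$$I(X;Y)\le b\,\min\{DnL,\ n^2/4\}\log N+Cn^2.\tag{5}$$

For $v=0$, (5) follows from $H(X)\le nL\log N$ and $H(J_{ij})\le\frac12\log(CL)$.

The two terms have a simple meaning. Halving the uncertainty on all positions costs $DnL$ bits. It halves the variance in (4), which uncovers half a bit in each of $n^2/2$ couplings. We now show that the positions can be refined, to leading order, whenever the gain exceeds the cost.

### B. Refining the maps over a window of scales

**Proposition 1.** *Assume (2) and $\alpha<\kappa/(4D)$. Fix an integer $r\ge1$ and $0<\theta<1/4$. If $k\to\infty$ and $k_*-k\to\infty$, then for large $N$*

$$H\big(X^{[k+r]}\,\big|\,X^{[k]},Y\big)\le Cn^2\big(\theta r+\log(r+1)\big).$$

The proof rests on the following estimate, proved in Appendix A. It says that two independent sources cannot make a sparse sum of interactions cancel, if each lacks only a bounded number of bits per coordinate.

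**Lemma 1.** *Fix $M,t,u>0$. Let $\nu$ be the uniform law on a finite set $\Xi$. Let $F:\Xi^2\to\{0,\pm1\}$ be symmetric, with $\nu\{z:F(z,z')\ne0\}\le p$ for every $z'$. Let $\xi,\zeta\in\Xi^L$ be independent with the same law $\mu$. Assume that $\mathrm{KL}(\mu\|\nu^{\otimes L})\le ML$ and that each one-coordinate marginal of $\mu$ is at most $M\nu$. Put*

$$\Delta=\sum_\ell F(\xi^\ell,\zeta^\ell),\qquad V=\sum_\ell|F(\xi^\ell,\zeta^\ell)|.$$

*As $p\to0$ and $pL\to\infty$, uniformly in $\Xi,F,\mu$,*

$$\sup_y\ \mathbb P\big(|\Delta-y|\le t\sqrt{pL},\ V\ge upL\big)\le C_0\,t/\sqrt u+o(1),$$

*where $C_0$ is an absolute constant.*

*Proof of Proposition 1.*

**1. Two replicas.** Draw $X'$ from the law of $X$ given $(X^{[k]},Y)$, conditionally independently of $X$. Then $(X',Y)$ has the same law as $(X,Y)$. Let $y_i^\ell$ be the level-$(k+r)$ representative of $x_i'^{\,\ell}$, and set $\xi_i=(x_i^\ell,y_i^\ell)_{\ell\le L}$. The $\xi_i$ are exchangeable. Their coordinates lie in the set $\Xi$ of the $N2^{Dr}$ pairs $(x,y)$ in which $y$ is a level-$(k+r)$ representative inside the level-$k$ block of $x$. Since

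$$H(y|X)\ge H(y|X,Y)=H\big(X^{[k+r]}\,\big|\,X^{[k]},Y\big),$$

it suffices to bound $H(y|X)$.

Put $F((x,y),(\tilde x,\tilde y))=a(x,\tilde x)-a(y,\tilde y)$, and let $\Delta_{ij},V_{ij}$ be the sums of Lemma 1 for the pair $\xi_i,\xi_j$. By (G1) we may take $p=C2^{-k}$, so $p\to0$ and $pL\to\infty$.

Let $\tau^2=L2^{-k-r}$, which exceeds $v$ for large $N$. Both $J_{12}(X)$ and $J_{12}(X')$ differ from $Y_{12}$ by a centered variable of variance $v$. Together with (4) applied to $X'$, this gives

$$\mathrm{Var}\,\Delta_{12}\le C\tau^2.\tag{6}$$

We measure the disagreement between the replicas by

$$q(V)=\min\big\{r,\lfloor\log(1+V/\tau^2)\rfloor\big\},\qquad\Lambda=\mathbb E\,q(V_{12})\in[0,r].$$

For a set $S$ of $s$ cells not containing cell 1, define $G_s=H(\xi_1|\xi_S)-L\log N$. Then $G_s\le DLr$. For $2\notin S$, exchangeability gives

$$G_s-G_{s+1}=I(\xi_1;\xi_2|\xi_S)\ge0.$$

As $H(X)\ge nL(\log N-2)$, the chain rule yields

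$$H(y|X)\le\sum_{s=0}^{n-1}G_s+2nL.\tag{7}$$

**2. Initial value of $G_s$.** For $s_0=\lceil\theta n\rceil$ we claim that

$$G_{s_0}\le DL\Lambda+CL(\theta r+1).\tag{8}$$

Let $|S|=s_0$ and $g=m2^{-k-r}$, which tends to infinity. Consider subsets $T\subset S$ of size $\lceil\theta s_0\rceil$. Call map $\ell$ *regular* for $T$ if all level-$(k+r)$ representatives $z,z'$ in the level-$k$ block of $x_1^\ell$ satisfy

$$\#\{i\in T:a(z,y_i^\ell)\ne a(z',y_i^\ell)\}\ge c|T|\,\frac{d(z,z')-Cg}{m}.\tag{9}$$

This event depends only on map $\ell$ of $X'$. For $d(z,z')>Cg$, apply (G2) with $t=\sqrt D\,g$. Given $x_1'^{\,\ell}$, the left side of (9) is at least a hypergeometric variable of mean at least $c|T|d(z,z')/m$, which diverges. By Chebyshev's inequality over the at most $2^{2Dr}$ pairs $z,z'$, a map is irregular with probability $o(1)$.

The maps of $X'$ are independent. So the probability that some $T$ has more than $\theta L$ irregular maps is at most $2^n2^Lo(1)^{\theta L}\to0$.

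Now let $T$ consist of the cells of $S$ with the smallest values of $q(V_{1i})$, and let $q_*$ be the largest of these values. A fraction at least $1-\theta$ of $S$ has $q(V_{1i})\ge q_*$, so $\mathbb Eq_*\le\Lambda+\theta r$.

Given $(x_1,\xi_S)$, we describe $y_1$ by first giving $T$, $q_*$ and its coordinates in the irregular maps. On average this takes at most $n+\log(r+1)+(\theta+o(1))DLr$ bits. If $q_*=r$, the other coordinates take at most $DLq_*$ bits.

If $q_*<r$, then $V_{1i}<2^{q_*+1}\tau^2$ for all $i\in T$. By the triangle inequality, two values $z,z'$ of $y_1$ with this property obey

$$\sum_{i\in T}\sum_\ell|a(z^\ell,y_i^\ell)-a(z'^{\,\ell},y_i^\ell)|\le2^{q_*+2}\tau^2|T|.$$

Since $\tau^2=Lg/m$, (9) gives $\sum_{\ell\ \rm regular}d(z^\ell,z'^{\,\ell})\le C2^{q_*}gL$. For fixed $z'^{\,\ell}$, the sum of $\exp[-d(z^\ell,z'^{\,\ell})/(2^{q_*}g)]$ over the representatives $z^\ell$ is at most $C2^{Dq_*}$. So at most $(C2^{Dq_*})^L$ values remain for the regular coordinates. As $G_{s_0}\le H(y_1|x_1,\xi_S)$, this proves (8).

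**3. Decrease of $G_s$.** For $s\le(1-\theta)n$ we claim that

$$G_s-G_{s+1}\ge\Lambda/2-C\log(r+1).\tag{10}$$

Let $\mu$ be the law of $\xi_1$ given $\xi_S$. The $n-s$ cells outside $S$ are exchangeable and occupy distinct sites, so $\mu(x_1^\ell=x)\le1/(\theta n)$. By subadditivity,

$$H(\xi_1|\xi_S)\ge\frac{H(X)-H(\xi_S)}{n-s}\ge L\log N-\frac{(2+Dr)L}{\theta}.$$

Hence $\mathbb E\,\mathrm{KL}(\mu\|\nu^{\otimes L})\le L\,[Dr+(2+Dr)/\theta]$. By Markov's inequality, $\mu$ meets the hypotheses of Lemma 1 with probability at least $1-2^{-r}$, for some $M$ independent of $N$ and $s$.

Consider the test function

$$\Psi(\xi_1,\xi_2)=\frac{2^{q(V_{12})/2}}{1+(\Delta_{12}-\bar\Delta)^2/\tau^2}\le2^{r/2},$$

where $\bar\Delta$ is the true mean of $\Delta_{12}$. By (6) and Jensen's inequality, $\mathbb E\log\Psi\ge\Lambda/2-C$.

Suppose $\mu$ meets the hypotheses. The ratio $\tau^2/(pL)$ is fixed, so Lemma 1 applies. For $1\le j\le r$, the $\mu\otimes\mu$-probability that $q(V_{12})=j$ and $\Delta_{12}$ lies in a given interval of length $2\tau$ is at most $C2^{-j/2}+o(1)$. Summing over intervals and over $j$, and using $\Psi\le1$ when $q=0$, gives $\mathbb E_{\mu\otimes\mu}\Psi\le C(r+1)$. The remaining values of $\xi_S$ add at most $2^{-r/2}$ to the average of this quantity.

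Now apply $\mathrm{KL}(P\|Q)\ge\mathbb E_P\log\Psi-\log\mathbb E_Q\Psi$, with $P$ the law of $(\xi_1,\xi_2)$ given $\xi_S$ and $Q=\mu\otimes\mu$. Averaging over $\xi_S$ with Jensen's inequality proves (10).

**4. Summation.** In (7), use $G_s\le DLr$ for $s<s_0$, then (8) and (10) up to $(1-\theta)n$, and monotonicity beyond. Since $0\le\Lambda\le r$,

$$H(y|X)\le\Big(DnL-\frac{n^2}4\Big)\Lambda+Cn^2\big(\theta r+\log(r+1)\big).$$

The coefficient of $\Lambda$ is negative for large $N$. ∎

### C. Total information

**Proposition 2.** *Assume (2) and $\alpha<\kappa/(4D)$. Then $I(X;Y)=(Db+o(1))\,nL\log N$.*

*Proof.* The upper bound is (5). For the lower bound, let $k_0=\lceil\sqrt{\log N}\rceil$ and cut the levels between $k_0$ and $k_*-k_0$ into windows of length $r$. Proposition 1 holds along every sequence of such windows, hence uniformly over them. Each leftover level costs at most $DnL$ bits, so

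$$H(X^{[k_*]}|Y)\le(2k_0+r)DnL+Cn^2k_*\Big(\theta+\frac{\log(r+1)}r\Big).$$

As $\theta$ and $r$ are arbitrary, this is $o(N^2\log N)$. A block of level $k_*$ has at most $CN^{1-Db}$ sites, so $H(X^{[k_*]})\ge nL(Db\log N-C)$. Finally $I(X;Y)\ge I(X^{[k_*]};Y)$. ∎

## IV. The phases and their resolution

We return to the full network of $N$ cells.

### A. Information on one map

**Theorem 1.** *Assume (2). Then*

$$\lim_{N\to\infty}\frac{I(\pi^1;Y)}{N\log N}=\begin{cases}Db&\text{if }\alpha<1/(4D),\\[2pt]0&\text{if }\alpha>1/(4D).\end{cases}$$

*Proof.* Take $\alpha'<1/(4D)$ and $L'=\lfloor\alpha'N\rfloor$. If $\alpha<\alpha'$, then (3) gives

$$\frac{h_{L'}-h_L}{L'-L}\le I_L\le\frac{h_L}L.$$

Both sides equal $(Db+o(1))N\log N$ by Proposition 2.

If $\alpha>1/(4D)$, then (3), (5) and Proposition 2 give

$$I_L\le\frac{h_L-h_{L'}}{L-L'}\le\frac{b\,(1/4-D\alpha')+o(1)}{\alpha-\alpha'}\,N\log N.$$

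Let $\alpha'$ increase to $1/(4D)$. ∎

Counting alone would leave room for $(b/4\alpha)\log N$ bits per cell above the transition, that is, for a gradual loss of resolution. Theorem 1 excludes this.

### B. Completion of a map

Fix $0<\kappa<1$ and a set $K$ of $\lfloor\kappa N\rfloor$ cells. The cue consists of their positions in map 1. Nothing is given about the other maps. The readout must return an estimate $\hat x$ of $x_i^1$ for a given cell $i\notin K$.

**Theorem 2.** *Assume (2) and fix $\gamma>0$.*

*(i) If $\alpha<\kappa/(4D)$, some readout has $d(\hat x,x_i^1)\le mN^{-b+\gamma}$ with probability tending to 1.*

*(ii) If $\alpha>1/(4D)$, then for every readout the probability that $d(\hat x,x_i^1)\le mN^{-\gamma}$ tends to 0.*

For exact one-dimensional couplings and $\kappa$ close to 1, the best error thus jumps from $N^{o(1)}$ to $N^{1-o(1)}$ lattice sites near $L=N/4$.

*Proof of (ii).* By symmetry and subadditivity,

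$$H(x_i^1|Y,\text{cue})\ge\frac{\log\,(N-|K|)!-I_L}{N-|K|}\ge\log N-C-C\,\frac{I_L}N.$$

A ball of radius $\epsilon m\ge1$ contains at most $C\epsilon^DN$ sites. Fano's inequality therefore gives

$$\mathbb P\big(d(\hat x,x_i^1)\le\epsilon m\big)\,\big(D\log(1/\epsilon)-C\big)\le C+C\,I_L/N.\tag{11}$$

We may assume $\gamma<1/D$. Take $\epsilon=N^{-\gamma}$ and use Theorem 1. ∎

For (i) we need two facts on a single row of couplings. For sites $x\ne x'$, let $\rho(x,x')$ be the fraction of the other $N-2$ sites $z$ with $a(x,z)\ne a(x',z)$, and set $\rho(x,x)=0$. By (G2),

$$c\,d(x,x')/m\le\rho(x,x')\le1/2.$$

Let $\lambda_\rho$ be the law of a vector of independent entries, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. For an integer $\tau\ge1$, let $[u]_\tau$ be the half-open cube of the grid $\tau\mathbb Z^s$ that contains $u\in\mathbb R^s$.

**Lemma 2** (Appendix B). *Let $S$ be a set of $s<N$ cells.*

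*(a) Place these cells uniformly on distinct sites $z_j$ other than two given sites $x\ne x'$. The law of $(a(x,z_j)-a(x',z_j))_{j\in S}$ is at most $\frac{CN}{N-s}\lambda_{\rho(x,x')}$.*

*(b) Let $u=(Y_{ij})_{j\in S}$ for some $i\notin S$, with any $v\ge0$. Let $P$ be the law of $u$ given the positions $X_S$. If $e\in\{1,D\}$ and $N^{1-1/e}\le\tau^2\le N$, then*

$$\mathbb E\,P([u]_\tau)\le C^N\Big(\frac N{N-s}\Big)^{2L}\Big(\frac{\tau^2}N\Big)^{\min\{eL,\,s/2\}}.$$

*Proof of (i).* We may assume $\gamma<b$. Choose $\kappa'$ with $4D\alpha<\kappa'<\kappa$, and let $S\subset K$ have size $s\ge\kappa'N$, to be fixed below.

Subtract map 1 from $Y$. Call the result $W$ on the pairs inside $S$, and $u\in\mathbb R^S$ on the pairs $(i,j)$ with $j\in S$. The readout can compute $W$, and $(W,u)$ is independent of map 1. In this proof $X$ and $L$ refer to the other maps and their number.

**1. The cross-talk lies in a thin set that the readout can find.** Let $\tau_0,\tau_1$ be the least powers of 2 with $\tau_0^2\ge N^{1-b}$ and $\tau_1^2\ge N^{1-b+\gamma/2}$.

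The quantity $I(X;u|W)$ is the increase of the total information when one passes from $s$ to $s+1$ cells. Apply Proposition 2 at sizes $\lceil\kappa'N\rceil$ and $\lfloor\kappa N\rfloor$. For some $s$ between them the increase is at most $(Db+o(1))L\log N$, and we fix this $s$. Since $v\le\tau_0^2$, we have $H([u]_{\tau_0}|X)\le CN$. Therefore

$$H([u]_{\tau_0}|W)\le(Db+o(1))L\log N.\tag{12}$$

Let $Q$ be the law of $u$ given $W$, and $P$ its law given $(X_S,W)$, which depends only on $X_S$. The ratio $Q([u]_\tau)/P([u]_\tau)$ has mean at most 1. By Lemma 2(b) and Markov's inequality, with probability $1-o(1)$,

$$Q([u]_\tau)\le C^N(\tau^2/N)^{DL}\qquad\text{for }\tau=\tau_0,\tau_1.\tag{13}$$

The variable $-\log Q([u]_{\tau_0})/(DbL\log N)$ is nonnegative. By (13) it is at least $1-o(1)$ with probability $1-o(1)$, and by (12) its mean is at most $1+o(1)$. It thus tends to 1 in probability. So for some $\epsilon_N\to0$, with probability $1-o(1)$,

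$$Q([u]_{\tau_0})\ge N^{-DbL-\epsilon_NN}.\tag{14}$$

Let $\mathcal S_0$ be the set of points of $\mathbb R^S$ satisfying (13) and (14). It is a union of $\tau_0$-cubes, it depends only on $W$, and it contains $u$ with probability $1-o(1)$. Because $s>4DL$, the fraction of any $\tau_1$-cube that it fills is at most

$$N^{o(N)}(\tau_1/\tau_0)^{2DL-s}\le N^{-c\gamma N}.\tag{15}$$

**2. Peeling the set.** Let $\mathcal R$ be the set of values of $\rho(x,x')$ with $d(x,x')>mN^{-b+\gamma}$. It has at most $N$ elements, all at least $cN^{-b+\gamma}$. Define

$$\mathcal S_{t+1}=\big\{z\in\mathcal S_t:\ \lambda_\rho\{\delta:z+\delta\in\mathcal S_t\}\ge N^{-2}\ \text{for some }\rho\in\mathcal R\big\}.$$

We claim that $\mathcal S_{t_*}$ is empty for $t_*=\lceil N/\log N\rceil$. Suppose not, and start a walk at one of its points. At each step choose $\rho$ uniformly in $\mathcal R$ and add a vector drawn from $\lambda_\rho$. After $t_*$ steps the walk is in $\mathcal S_0$ with probability at least $N^{-3t_*}\ge C^{-N}$.

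Now condition on the chosen values of $\rho$. The coordinates are then independent lazy walks of variance at least $ct_*N^{-b+\gamma}\ge\tau_1^2$. Each has a unimodal law with atoms at most $C/\tau_1$. The largest atoms in consecutive intervals of length $\tau_1$ therefore sum to at most $C/\tau_1$.

By (15), each $\tau_1$-cube contains at most $N^{-c\gamma N}\tau_1^s$ points of $\mathcal S_0$ on the lattice of the walk. So the walk ends in $\mathcal S_0$ with probability at most $C^sN^{-c\gamma N}$. For large $N$ this contradicts the lower bound.

**3. The readout.** Define the depth of $z$ as the largest $t$ with $z\in\mathcal S_t$, or $-1$ if $z\notin\mathcal S_0$. Among the sites $x$ not occupied by $S$ in map 1, return one that maximizes the depth of

$$\big(Y_{ij}-a(x,x_j^1)\big)_{j\in S}=u+\big(a(x_i^1,x_j^1)-a(x,x_j^1)\big)_{j\in S}.$$

Condition on $W$, $u$ and $x_i^1$, and suppose $u$ has depth $t\ge0$. The true site attains depth $t$. Since $u\notin\mathcal S_{t+1}$, Lemma 2(a) shows that a given site farther than $mN^{-b+\gamma}$ from $x_i^1$ is a candidate of depth at least $t$ with probability at most $CN^{-2}$. A union bound over the $N$ sites ends the proof. ∎

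### C. High load

At higher loads we can bound the information at all scales, including the coarsest.

**Theorem 3.** *Let $D=1$ or $2$ and $\alpha>1/2$. For exact couplings, and hence for any noise,*

$$\limsup_{N\to\infty}\frac{I(\pi^1;J)}N\le\frac{C_w+\log\alpha}{4\alpha-2},$$

*where $C_w$ depends only on $w$.*

*Proof.* Take $v=0$, so that $h_L=H(J)$, and first consider $L_0=\lceil N/2\rceil$ maps. Apply Lemma 2(b) with $e=\tau=1$. By Jensen's inequality, the row joining cell $s+1$ to the first $s$ cells has entropy, given their positions, at least

$$\frac s2\log N-CN-2L_0\log\frac N{N-s}.$$

Summing over $s$ gives $h_{L_0}\ge\frac14N(N-1)\log N-CN^2$, with $C$ depending only on $w$. Also $h_L\le\frac14N(N-1)\log(CL)$. Conclude with $I_L\le(h_L-h_{L_0})/(L-L_0)$, which follows from (3). ∎

By (11), for $\alpha>1/2$ the mean completion error of any readout is a positive fraction of the size of the environment. The bound also tends to zero as $\alpha\to\infty$. By monotonicity, no dynamics on these couplings recovers a positive number of bits per cell from a superlinear number of maps. Counting alone would allow of order $N\log N$ maps.

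## V. Extensions and discussion

### A. Relationship with previous studies

The capacities of [2,3] concern the existence of a clump of activity. Ours concerns the resolution at which a map can be read, so the criteria differ. Theorem 1 shows that the couplings still hold almost all the information in each map at about eight times the load at which the one-dimensional clump of [3] disappears. In two dimensions the factor is about fifteen. Battista and Monasson [5] study a trade-off between capacity and resolution for optimized couplings and a fixed dynamics, which is the complementary problem.

Reconstruction of memories from Hebbian weights was analysed by Goldt et al. [7] for finitely many patterns. Camilli and Mézard [8] treated an extensive number with the replica method. In both works a memory is a rank-one term. Here it is a permutation with structure at $\log N$ scales. We know of no earlier determination of the threshold for spatial maps.

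Several ingredients come from elsewhere.

- The count (5) is of the kind used for coin weighing by Erdős and Rényi [9].
- The concavity (3) is classical for random walks [10].
- Jumps from full to negligible information are known in sparse regression [11].
- Telescoping conditional informations, as in $G_s$, underlies the pinning lemmas of [12,13].
- The peeling step was suggested by the orientation of one-inclusion graphs [14].

Lemma 1 is closest to the anti-concentration theorem of Chakrabarti and Regev [15] for dense inner products. That theorem requires a small entropy deficit, and this is necessary. If the signs of $\xi$ are equal in pairs and those of $\zeta$ are opposite in pairs, the inner product vanishes. Sparsity lets us allow any constant deficit. It arises here because a small displacement changes a coupling of [3] only when the two cells are at distance close to $d_c$.

### B. Conclusion

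Under assumption (2), additive storage keeps the fine structure of random maps up to $N/(4D)$ maps, and no readout can go further. Synaptic precision sets the resolution below the transition but does not move the transition.

Three questions remain open.

1. For exact couplings in $D=2$, adding noise shows that Theorem 2(i) and the low-load half of Theorem 1 hold with $b=1/2$. Theorem 3 applies above $\alpha=1/2$. We have not located the transition between $1/8$ and $1/2$.
2. The $o(\log N)$ bits per cell left undetermined by Theorem 1 could include the coarse layout of a map. We therefore do not prove reconstruction without a cue, nor completion for $\kappa\le4D\alpha\le1$.
3. Our readout is an exhaustive computation. We do not know which loads an efficient algorithm or a neural circuit can reach.

## Appendix A: Anti-concentration of sparse sums

We prove Lemma 1. Put $f_\ell=F(\xi^\ell,\zeta^\ell)/\sqrt{pL}$ and $v_\ell=f_\ell^2$. A set used as a subscript denotes summation over that set. The hypotheses give $\mathbb E\sum_\ell v_\ell\le M$.

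Fix $0<\theta<1/2$. Independently of everything else, put each index in a set $O$ with probability $\theta$, and otherwise in $A$ or $B$ with equal probabilities. Let $U=A\cup B$. The conditional expectations in steps 1 and 2 are also taken given this partition. Define

$$g_\ell=\mathbb E[f_\ell\,|\,\xi,\zeta^O]\quad(\ell\in U),\qquad h_\ell=\mathbb E[f_\ell\,|\,\xi^A,\zeta]\quad(\ell\notin A),$$

and $e_\ell=f_\ell-g_\ell$. The partition enters $g_\ell$ only through $O$, and $h_\ell$ only through $A$.

**1. Predictions are small.** Let $\mu_\ell$ be the law of $\xi^\ell$ given $\xi^A$, and let $K_\ell=\mathrm{KL}(\mu_\ell\|\nu)$. Since $\nu^{\otimes L}$ is a product, $\mathbb E\sum_{\ell\notin A}K_\ell\le ML$.

The set $E=\{z:F(z,\zeta^\ell)\ne0\}$ has $\nu(E)\le p$. Data processing gives $\mu_\ell(E)\le(K_\ell+1)/\log(1/p)$. The bound on the marginals gives $\mathbb E_\zeta\,\mu_\ell(E)\le Mp$. As $h_\ell^2\le\mu_\ell(E)^2/(pL)$,

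$$\mathbb E\sum_{\ell\notin A}h_\ell^2\le\eta,\qquad\eta:=\frac{M(M+1)}{\log(1/p)}\to0.$$

In the same way $\mathbb E\sum_{\ell\in U}g_\ell^2\le\eta$.

**2. One half of the sum does not predict the other.** By independence of $\xi$ and $\zeta$,

$$\mathbb E[e_B|\xi^A,\zeta]=h_B-\mathbb E[h_B|\xi^A,\zeta^O].$$

Let $\beta=(1-\theta)/(2\theta)$. The variable $\beta h_O$ is a function of $(\xi^A,\zeta^O)$, so it approximates $h_B$ in $L^2$ no better than the conditional mean does. Given $A,\xi,\zeta$, the coefficients $1_B(\ell)-\beta1_O(\ell)$, $\ell\notin A$, are independent and centered, with variance $\beta$. Hence

$$\mathbb E\big(\mathbb E[e_B|\xi^A,\zeta]\big)^2\le\mathbb E(h_B-\beta h_O)^2\le\beta\eta\to0.\tag{A1}$$

The same comparison gives $\mathbb Ee_U^2\le\mathbb E(f_U-2\beta f_O)^2\le M/\theta$.

**3. A Gaussian factor.** We derive a differential equation for the characteristic function, in the manner of Stein's method. Let $\psi$ be Lipschitz with compact support, and let $\omega,\omega_0$ range over a bounded interval. The variables $e_A,g_A,v_A$ are functions of $(\xi^A,\zeta)$, so (A1) implies

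$$\mathbb E\big[2e_B\exp(2i\omega e_A+2i\omega_0g_A)\,\psi(2v_A)\big]\to0.$$

Set $\Gamma=f_A-f_B$, so that $\mathbb E\Gamma^2\le M$. We have $\mathbb E(g_A-g_B)^2\le\eta$ and $\mathbb E(v_A-v_B)^2\le M/(pL)$. Up to errors vanishing in $L^2$, therefore,

$$2e_A=e_U+\Gamma,\quad2e_B=e_U-\Gamma,\quad2g_A=g_U,\quad2v_A=v_U.$$

Since $e_U$ and $\Gamma$ are bounded in $L^2$, we may make these substitutions.

Given $(\xi,\zeta,O)$, the variable $\Gamma$ is a sum of $pLv_U$ independent signs divided by $\sqrt{pL}$. Uniformly for bounded $v_U$, the conditional means of $\exp(i\omega\Gamma)$ and $\Gamma\exp(i\omega\Gamma)$ are $\exp(-\omega^2v_U/2)+o(1)$ and $i\omega v_U\exp(-\omega^2v_U/2)+o(1)$. Thus

$$\mathbb E\Big[(e_U-i\omega v_U)\exp\big(i\omega e_U+i\omega_0g_U-\tfrac12\omega^2v_U\big)\psi(v_U)\Big]\to0.\tag{A2}$$

Let $\chi\ge0$ be Lipschitz with compact support, and put

$$\Phi(\omega)=\mathbb E\Big[\exp\big(i\omega e_U+i\omega_0g_U+\tfrac12(\omega^2-\omega_0^2)v_U\big)\chi(v_U)\Big].$$

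With $\psi(x)=\chi(x)\exp(\omega^2x-\omega_0^2x/2)$, (A2) says that $\Phi'(\omega)\to0$ uniformly. So $\Phi(\omega_0)-\Phi(0)\to0$. As $e_U+g_U=f_U$,

$$\big|\mathbb E[\exp(i\omega_0f_U)\chi(v_U)]\big|\le\mathbb E\big[\exp(-\tfrac12\omega_0^2v_U)\chi(v_U)\big]+o(1).\tag{A3}$$

**4. Conclusion.** Esseen's inequality [16] states that a finite measure on $\mathbb R$ with Fourier transform $\varphi$ gives any interval of length $4t$ a mass at most an absolute constant times $t\int_{-1/t}^{1/t}|\varphi|$. Fix $u'>u$, and take $0\le\chi\le1$ equal to 1 on $[u/2,u']$ and to 0 below $u/4$. By (A3),

$$\sup_y\ \mathbb P\big(|f_U-y|\le2t,\ u/2\le v_U\le u'\big)\le C_0t/\sqrt u+o(1).$$

It remains to pass from $U$ to the full sums. We have $\mathbb E\big(f_U-(1-\theta)\Delta/\sqrt{pL}\big)^2\le\theta M$ and $\mathbb P(v_U>u')\le M/u'$. Moreover $v_U-(1-\theta)V/(pL)\to0$ in $L^2$. The probability in Lemma 1 is therefore at most

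$$C_0t/\sqrt u+\theta M/t^2+M/u'+o(1).$$

Let $\theta\to0$ and $u'\to\infty$. ∎

## Appendix B: Law of one row of couplings

We prove Lemma 2.

**(a)** Write $\rho=\rho(x,x')$. The reflection $z\mapsto x+x'-z$ shows that $a(x,z)-a(x',z)$ takes the values $+1$ and $-1$ equally often on the $N-2$ available sites. The vector thus consists of the first $s$ entries of a $\lambda_\rho$-sequence of length $N-2$, conditioned on having exactly $\rho(N-2)/2$ entries of each sign.

By Stirling's formula the conditioning event has probability at least $c/(1+\rho N)$. The last $N-2-s$ entries have any prescribed pair of counts with probability at most $C/(1+\rho(N-2-s))$. This follows by Fourier inversion from

$$\big|1-\rho+\tfrac\rho2(\exp(i\phi_1)+\exp(i\phi_2))\big|\le\exp\big(-c\rho(\phi_1^2+\phi_2^2)\big),\qquad|\phi_1|,|\phi_2|\le\pi.$$

The ratio of the two bounds is at most $CN/(N-s)$.

**(b)** Given $X_S$, draw a second independent copy $u'$ of the row. Let $x^\ell,x'^{\,\ell}$ be the positions of cell $i$ in the two copies. Then

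$$\mathbb EP([u]_\tau)\le\mathbb P(\|u-u'\|_\infty<\tau).$$

Put $\rho_\ell=\rho(x^\ell,x'^{\,\ell})$, $\bar\rho=L^{-1}\sum_\ell\rho_\ell$ and $t_0=\tau^2/N$.

Condition on all the $x^\ell,x'^{\,\ell}$. By (a), at the price of a factor $(CN/(N-s))^L$, we may give the contribution of map $\ell$ to $u-u'$ the law $\lambda_{\rho_\ell}$. The coordinates become independent lazy walks of variance $L\bar\rho$, shifted by independent noise. The atoms of such a walk are at most $C/\sqrt{1+L\bar\rho}$. With $\beta=\min\{eL,s/2\}$ we obtain

$$\mathbb EP([u]_\tau)\le C^N\Big(\frac N{N-s}\Big)^L\,\mathbb E\min\{1,t_0/\bar\rho\}^{\beta}.$$

We have $x^\ell=x'^{\,\ell}$ with probability $1/(N-s)$. Otherwise the two sites form a uniform distinct pair, and $\rho_\ell\ge c\,d(x^\ell,x'^{\,\ell})/m$. So for $N^{-1/e}\le t\le2$,

$$\mathbb E\exp(-\rho_\ell/t)\le\frac1{N-s}+Ct^D\le\frac{CN}{N-s}\,t^e.$$

By independence of the maps and Markov's inequality, $\mathbb P(\bar\rho\le t)\le(CNt^e/(N-s))^L$.

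Finally, sum over $t=t_0,2t_0,4t_0,\dots$ up to 2. There are $O(\log N)$ terms, and $t^{eL}(2t_0/t)^\beta\le C^Nt_0^\beta$ because $\beta\le eL$. This gives the stated bound. ∎
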